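# Survey Power: A Short Proof That the Anonymous Bayesian Combiner Estimates Mutual Information

Claude

*Autonomous unpublished manuscript*

When human raters disagree, a classifier can be compared with a survey of $k$ raters by asking how well each predicts one further rater. Resnick, Kong, Schoenebeck, and Weninger proved that if the survey's labels are merged by their Anonymous Bayesian Combiner and scored by cross-entropy, the survey's gain over the baseline converges almost surely to a mutual information. Their proof takes two limits, one for the combiner's predictions and one for the average score, and joining the two requires control over all items at once. This note proves the same theorem with one limit. Items with identical labels receive identical scores, so the average score is exactly a fixed function of the frequencies of label patterns and of $1/n$, where $n$ is the number of items. The theorem follows by evaluating that function at the limiting frequencies.

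*Key words:* survey equivalence, human raters, mutual information, cross-entropy, leave-one-out

## 1. Introduction

Ask several people whether a remark is rude, or whether an essay deserves to pass, and their answers will often differ. For such tasks, Resnick et al. (2021) measure a classifier by its *survey equivalence*: the number of raters who together predict a held-out rater as well as the classifier does.

The measure is informative only if the raters' labels are used well. For this purpose they introduce the Anonymous Bayesian Combiner (ABC), which learns from the other items in a dataset which label tends to follow a given list of labels. Their main theorem (their Theorem 1) says that, under cross-entropy scoring, the ABC's gain from seeing $k$ labels tends to the mutual information between those labels and a held-out one.

The law of large numbers does not apply to the score directly. Every item helps to train the predictor for every other item, so the terms of the average are dependent, and they change as items are added. The original proof therefore has two stages. It first shows that the predictions converge to the Bayesian posterior, whichever item is excluded. It then replaces the predictions by their limits inside the growing average and applies the law of large numbers a second time.

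The approach here is to sum over patterns of labels instead of over items. The ABC's prediction depends on the excluded item only through that item's labels, and the number of possible patterns is fixed. The score is then a single explicit formula, whose limit can be read off.

In summary, this note:

- proves the theorem under its original hypotheses, from one exact identity and the convergence of relative frequencies (Appendix A);
- uses the same identity to show that learning the combiner changes the score only at order $1/n$;
- gives a short proof that the ABC is optimal among combiners that eventually treat all items alike.

The proof of the main theorem does not use the last two results.

### 1.1. Related Work

The model, the combiner, and the theorem are due to Resnick et al. (2021), as is the counting interpretation of formula (1) below. Theorem numbers and comparisons refer to their 2021 text. A later revision, under a new title, emphasizes the optimality of the combiner. I have seen only its opening sections, so I make no comparison with its proofs. I know of no proof of the theorem by other authors.

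Collecting equal observations in a leave-one-out log score is an established device. It is used in language modeling (Ney and Essen 1993), and Fogel and Feder (2025, equation 3) use it to write the leave-one-out regret of a multinomial predictor in terms of counts. Here it is applied with an item's entire row of labels as one observation.

Treating a statistic as a function of the empirical distribution is also classical (von Mises 1947). On a finite alphabet it gives the usual proof that plug-in entropy estimates are consistent; Antos and Kontoyiannis (2001) treat countable alphabets. The ABC score differs from the plug-in estimate, because it leaves one item out and may be evaluated on only some subsets of raters. The contribution of this note is to combine these two devices so that they replace the two-stage argument. No result from these papers is assumed.

## 2. Model

There are $K$ raters and a finite set $\mathcal L$ of at least two labels. Each item has a *state*, which is a probability distribution giving positive mass to every label. States are drawn i.i.d. across items. Given its state, an item's $K$ labels are independent draws from that state.

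Call the labels of item $i$ its *row*, $W_i\in\mathcal L^K$, and let $W$ be the matrix of the first $n$ rows. The rows are i.i.d. copies of a random vector $Y=(Y_1,\dots,Y_K)$. Its law $\mu$ gives positive mass to every row and is *exchangeable*: permuting the coordinates of $Y$ does not change its law.

For a sequence $z$ of $m\le K$ labels and a row $w$, write

$$p(z)=\Pr[(Y_1,\dots,Y_m)=z],\qquad \mu_n(w)=\frac{\#\{i\le n: W_i=w\}}{n}.$$

The sequence $y$ followed by the label $\ell$ is written $y\ell$, and the empty sequence has $p=1$. Logarithms are in base 2. As usual,

$$H(Y_{k+1}\mid Y_1,\dots,Y_k)=-\mathbb E\log\frac{p(Y_1,\dots,Y_{k+1})}{p(Y_1,\dots,Y_k)},$$

$$\mathrm{MI}(Y_{k+1};Y_1,\dots,Y_k)=H(Y_{k+1})-H(Y_{k+1}\mid Y_1,\dots,Y_k).$$

As a running example, take two raters, labels $C$ and $D$, and two equally likely states, in which $C$ has probability $0.8$ and $0.2$. Then $\mu(CC)=\mu(DD)=0.34$ and $\mu(CD)=\mu(DC)=0.16$.

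## 3. Survey Power: The Procedure

This section writes the algorithms of Resnick et al. as formulas.

### 3.1. The Anonymous Bayesian Combiner

Suppose label $\ell$ occurs $a_\ell$ times in a row $w$ and $b_\ell$ times in a sequence $z$ of length $m\le K$. Their subroutine ProbabilityOneItem returns

$$f_w(z)=\frac{\prod_{\ell}\binom{a_\ell}{b_\ell}\,b_\ell!}{\binom Km\,m!}.\tag{1}$$

The denominator counts the ordered lists of $m$ distinct positions, and the numerator counts those at which $w$ spells $z$. So $f_w(z)$ is the probability that $w$, uniformly shuffled, begins with $z$. In particular, $\sum_\ell f_w(y\ell)=f_w(y)$ whenever $y$ has length less than $K$.

Given a sequence $y$ of $k<K$ labels for item $i$, the combiner (their Algorithms 5 and 6) assigns label $\ell$ the probability

$$\mathrm{ABC}(y,W,i)_\ell=\frac{\sum_{j\ne i}f_{W_j}(y\ell)}{\sum_{j\ne i}f_{W_j}(y)}.\tag{2}$$

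### 3.2. Computing a Power Curve

A *split* $(J,r)$ of size $k$ consists of a list $J$ of $k$ distinct raters and a reference rater $r$ outside $J$. Write $w_J$ and $w_r$ for the corresponding labels of a row $w$. A combiner COMB that outputs probability distributions on $\mathcal L$ has, on this split, the cross-entropy (CE) score

$$T_n^{\mathrm{COMB}}(J,r)=\frac1n\sum_{i=1}^n\log \mathrm{COMB}(W_{i,J},W,i)_{W_{i,r}}.\tag{3}$$

The survey power $\mathrm{SPC}(W,\mathrm{COMB},\mathrm{CE})_k$ is an average of these scores over splits of size $k$. Their Algorithms 1–3 use every $k$-subset of raters, or 200 random subsets if there are more, each with every remaining reference rater. The results below allow any nonempty selection of splits, even one that depends on $n$ and on the data.

On a small dataset, (2) may be undefined or may equal 0 or 1, and a convention is then needed. The proof shows that, almost surely, this happens for only finitely many $n$, so the convention does not matter.

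## 4. Scoring Rows Instead of Items

Suppose the running example has ten items, and rater 1 is used to predict rater 2. The table shows the row counts and the probability that (2) assigns to rater 2's actual label.

| Row | $CC$ | $CD$ | $DC$ | $DD$ |
|---|---|---|---|---|
| Number of items | 4 | 2 | 1 | 3 |
| Probability assigned | $2/3$ | $1/5$ | $1/4$ | $4/7$ |

Each row needs only one entry. For instance, excluding any of the four $CC$ items leaves the same training data. The score is

$$0.4\log\tfrac23+0.2\log\tfrac15+0.1\log\tfrac14+0.3\log\tfrac47.$$

With a million items there would still be four terms. Their weights would be near $0.34, 0.16, 0.16, 0.34$, and the probabilities near $0.68, 0.32, 0.32, 0.68$. The score would thus be near $-H(Y_2\mid Y_1)\approx-0.904$, a gain of $0.096$ bits over the limiting baseline of $-1$. Appendix A carries out this calculation in general.

**Theorem 1 (Survey power measures mutual information; Resnick et al. 2021).** *Fix $K$ and $0\le k<K$. With probability one,*

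$$\lim_{n\to\infty}\Big[\mathrm{SPC}(W,\mathrm{ABC},\mathrm{CE})_k-\mathrm{SPC}(W,\mathrm{ABC},\mathrm{CE})_0\Big]=\mathrm{MI}(Y_{k+1};Y_1,\dots,Y_k).$$

## 5. Comparing the ABC with Other Combiners

Summing over rows also makes the ABC easy to compare with other combiners. The two results of this section are proved in Appendix B.

Let BAYES be the combiner that knows $\mu$ and outputs the posterior $\pi(\ell\mid y)=p(y\ell)/p(y)$. Write $\|\cdot\|$ for the Euclidean norm.

**Proposition 1 (The cost of learning is second order).** *Score ABC and BAYES on the same splits of size $k<K$. There is a constant $c$, depending only on $\mu$, such that almost surely, for all large $n$,*

$$\big|\mathrm{SPC}(W,\mathrm{ABC},\mathrm{CE})_k-\mathrm{SPC}(W,\mathrm{BAYES},\mathrm{CE})_k\big|\le c\left(\|\mu_n-\mu\|^2+\frac1n\right).$$

Since $\mathbb E\|\mu_n-\mu\|^2=\frac1n\sum_w\mu(w)(1-\mu(w))\le 1/n$, the gap is $O(1/n)$ in probability. Gaps of this order are familiar from the analysis of cross-validated likelihoods (Stone 1977).

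For a general combiner, measure how much its predictions vary between items by

$$\varepsilon_n=\max_{y\in\mathcal L^k,\ \ell\in\mathcal L,\ i\le n}\big|\mathrm{COMB}(y,W,i)_\ell-\mathrm{COMB}(y,W,1)_\ell\big|.$$

Any adjustment of extreme predictions is regarded as part of the combiner, and $\log 0=-\infty$.

**Proposition 2 (The ABC is optimal).** *If $\varepsilon_n\to0$ almost surely, then almost surely*

$$\limsup_{n\to\infty}\mathrm{SPC}(W,\mathrm{COMB},\mathrm{CE})_k\le\lim_{n\to\infty}\mathrm{SPC}(W,\mathrm{ABC},\mathrm{CE})_k.$$

This is a version of Theorem 3 of Resnick et al., which assumes that the predictions converge but leaves the role of $i$ implicit. Convergence to a common limit, uniformly in $i$, implies $\varepsilon_n\to0$. Proposition 2 does not require the predictions to converge at all.

Convergence for each fixed $i$ would not suffice. In the running example, a combiner could read row $i$, delete one copy of the observed label, and predict the label that remains. Its predictions would not depend on $n$, and it would score 0, above the ABC's limit.

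## 6. Discussion

Both proofs of Theorem 1 are elementary, and both rest on the law of large numbers. They differ in the steps between that law and the conclusion.

| Step | Original proof | This proof |
|---|---|---|
| Interpreting (1) by counting | Used | Used |
| Law of large numbers | Twice: for the learner and for the scores | Once: for row frequencies |
| Lemma that predictions converge to the posterior | Used | Not needed |
| Effect of excluding an item | Bounded uniformly over items | Included exactly in the formula |
| Limit inside an average with a growing number of terms | Used | Not needed |

The new proof also shows how little of the model is involved. Once $\mu_n\to\mu$ is known, the argument is deterministic. The conclusion therefore holds for any sequence of rating matrices whose row frequencies tend to a positive exchangeable law. The items need not be independent, and there need not be any underlying states.

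## 7. Conclusion

On any split of the raters, the cross-entropy score of the Anonymous Bayesian Combiner is a fixed function of the row frequencies and of $1/n$. That function is continuous at the limiting frequencies, where its value is the negative of a conditional entropy. Subtracting the baseline gives the mutual information theorem of Resnick et al.

## Appendix A: Proof of the Main Theorem

The only limit theorem used is the strong law of large numbers for frequencies: in i.i.d. trials, the relative frequency of an event tends almost surely to its probability.

**Theorem 1 (Survey power measures mutual information).** *Fix $K$ and $0\le k<K$. With probability one,*

$$\lim_{n\to\infty}\Big[\mathrm{SPC}(W,\mathrm{ABC},\mathrm{CE})_k-\mathrm{SPC}(W,\mathrm{ABC},\mathrm{CE})_0\Big]=\mathrm{MI}(Y_{k+1};Y_1,\dots,Y_k).$$

**Proof of Theorem 1.** Fix a split $(J,r)$ of size $k$. For a real vector $\nu$ indexed by $\mathcal L^K$ and a real number $t$, put $P_\nu(z)=\sum_v\nu(v)f_v(z)$ and

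$$F(\nu,t)=\sum_{w\in\mathcal L^K}\nu(w)\,\log\frac{P_\nu(w_Jw_r)-t\,f_w(w_Jw_r)}{P_\nu(w_J)-t\,f_w(w_J)}.$$

Shuffling a row drawn from $\mu$ does not change its law, so $P_\mu(z)=p(z)>0$. Hence the finitely many quantities $P_\nu(z)-tf_w(z)$ are all positive near $(\mu,0)$, and $F$ is continuous there.

By the strong law, $(\mu_n,1/n)\to(\mu,0)$ almost surely. Work on this event. Since

$$\frac1n\sum_{j\ne i}f_{W_j}(z)=P_{\mu_n}(z)-\frac1n f_{W_i}(z),$$

all the sums in (2) are positive for large $n$. Substituting into (3) and collecting the items with $W_i=w$ gives

$$T_n^{\mathrm{ABC}}(J,r)=F\!\left(\mu_n,\tfrac1n\right)\ \longrightarrow\ F(\mu,0)=\mathbb E\log\frac{p(Y_JY_r)}{p(Y_J)}=-H(Y_{k+1}\mid Y_1,\dots,Y_k),\tag{4}$$

where the last equality holds by exchangeability.

There are finitely many splits of size $k$, and all have this limit. The survey power lies between their smallest and largest scores, so it has the same limit. For $k=0$ the limit is $-H(Y_1)=-H(Y_{k+1})$. Subtracting proves the theorem. $\blacksquare$

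## Appendix B: Proofs of the Comparisons

There are finitely many splits, so it suffices to prove each bound for one split $(J,r)$. Work on the event $\mu_n\to\mu$, and take $n$ large enough that every row has occurred. Put

$$B(\nu)=\sum_w\nu(w)\log\pi(w_r\mid w_J).$$

Then $T_n^{\mathrm{BAYES}}(J,r)=B(\mu_n)$, which tends to $B(\mu)=F(\mu,0)$.

**Proof of Proposition 1.** The function $G(\nu,t)=F(\nu,t)-B(\nu)$ is smooth near $(\mu,0)$ and vanishes at that point. With $\pi_\nu(\ell\mid y)=P_\nu(y\ell)/P_\nu(y)$,

$$G(\nu,0)=\sum_w\nu(w)\log\frac{\pi_\nu(w_r\mid w_J)}{\pi(w_r\mid w_J)}.$$

Differentiate in $\nu$ at $\mu$. The derivatives of the weights contribute nothing, because every logarithm is zero at $\mu$. The derivatives of the logarithms contribute

$$\frac1{\ln2}\sum_{y,\ell}p(y\ell)\,\frac{\nabla\pi_\nu(\ell\mid y)}{\pi(\ell\mid y)}=\frac1{\ln2}\sum_y p(y)\,\nabla\sum_\ell\pi_\nu(\ell\mid y)=0,$$

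because $\sum_\ell\pi_\nu(\ell\mid y)=1$ identically. Taylor's theorem now gives $|G(\nu,t)|\le c(\|\nu-\mu\|^2+|t|)$ near $(\mu,0)$. By the identity in (4), the difference between the two scores is $G(\mu_n,1/n)$. $\blacksquare$

**Proof of Proposition 2.** The argument adapts the usual proof of Gibbs' inequality (Cover and Thomas 2006). Put $q_n(\ell\mid y)=\mathrm{COMB}(y,W,1)_\ell$ and $\rho_n=\max_w\mu_n(w)/\mu(w)$, so that $\rho_n\to1$. Every item's prediction is at most $q_n+\varepsilon_n$. Using this bound, then concavity of the logarithm together with $\mu_n\le\rho_n\mu$, gives

$$\begin{aligned}
T_n^{\mathrm{COMB}}(J,r)-B(\mu_n)
&\le\sum_w\mu_n(w)\log\frac{q_n(w_r\mid w_J)+\varepsilon_n}{\pi(w_r\mid w_J)}\\
&\le\log\left(\rho_n\sum_{y,\ell}p(y\ell)\,\frac{q_n(\ell\mid y)+\varepsilon_n}{\pi(\ell\mid y)}\right)\\
&=\log\big(\rho_n(1+|\mathcal L|\,\varepsilon_n)\big).
\end{aligned}$$

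The last expression tends to zero almost surely. Hence $\limsup_n T_n^{\mathrm{COMB}}(J,r)\le F(\mu,0)$, which is the ABC's limit by (4). $\blacksquare$
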